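# Image-level Tasks Certify Universal Winning Tickets, at a Cost Exponential in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks pruned on an image-level task often transfer poorly to detection and segmentation. Li, Li, Qian and Wang (2022) attributed this to global average pooling. They showed that pruning a linear network can damage its feature map far more than its pooled output. We determine what happens in deep ReLU networks, with arbitrary masks and arbitrary finetuning. For a wide Gaussian network of depth $L$ and kernel side $2s+1$, with enough input channels, the largest possible ratio of feature error to pooled error is $(2s+1)^{L/2}$, up to a polynomial in $L$. The bounds hold in every spatial dimension and do not depend on the width or the image size. Pooled features therefore determine the feature map, which is false for linear networks. However, a very sparse ticket can have exponentially small pooled error and relative feature error close to one. We also prove that binary labels control all layers: under a nondegeneracy condition, a ticket that changes an $\varepsilon$ fraction of the labels changes every feature map by $O(\varepsilon)$, up to channel permutation and scaling.

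## 1 Introduction

Pruning a pre-trained network once is much cheaper than pruning it for every downstream task. A subnetwork that can be reused in this way is called a universal winning ticket. Such tickets have been found across classification datasets (Morcos et al., 2019; Chen et al., 2021), but ImageNet tickets lose accuracy on detection and segmentation (Girish et al., 2021).

Li et al. (2022) proposed an explanation. An image-level loss sees only the spatial average of the last feature map, while a detection head reads every position. They measured transferability by the change in the feature map, and asked whether pruning can make this change large while the pooled change stays small. For a random linear network they gave a mask with pruning rate $p$, pooled error $O(p^{3/2})$ and feature error $\Omega(p^{1/2})$. Their second theorem compares the weights of a network with one ReLU layer. The deep, nonlinear, finetuned case remained open.

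Two effects govern this case. First, ReLU features are nonnegative. If the pixels around a window can switch a feature off at every other position, the pooled value bounds what the ticket can output on that window. Second, the edge of a deep receptive field has very little influence. A ticket can use this nearly idle margin to move or blur its features. We show that the two effects meet at the same exponential scale.

We prove three results.

- **Pooled features control feature maps** (Theorem 3.1). We give an explicit bound under a condition on the pre-trained network alone. The ticket may have any weights.
- **The exact cost of depth is $(2s+1)^{L/2}$** (Theorem 3.2). For Gaussian networks we prove upper and lower bounds that match up to a polynomial in $L$. At large width, the lower bound is attained at every pruning rate below one.
- **Labels control every layer** (Theorem 3.3). The distance from a ticket to the pre-trained network, modulo channel symmetries, is at most a constant times the probability that their labels differ. No bound on the finetuned weights is assumed.

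## 2 Related Work

**Pruning and universal tickets.** The lottery ticket hypothesis is due to Frankle and Carbin (2019). Burkholz et al. (2022) proved that large random networks contain subnetworks computing universal families of basis functions. Our question, taken from Li et al. (2022), is what a given pruning criterion guarantees about every ticket that satisfies it.

**Pooling and receptive fields.** Pooling cannot see the difference between a feature and its translate. Such differences are the coboundaries of Livšic (1971). Luo et al. (2016) described the influence of pixels in a deep network by a random walk, and found that the effective receptive field grows like $\sqrt L$. The extreme tail of that walk gives our exponent.

**Identifiability.** Rolnick and Kording (2020), Phuong and Lampert (2020) and Bona-Pellissier et al. (2023) identify fully connected ReLU networks from the places where their outputs bend. Grillo and Montúfar (2026) show that every fully connected architecture of width at least two has an open set of identifiable parameters. Carlini et al. (2025) extract weights from bends of the decision boundary, and Chen et al. (2026) extract convolutional networks with max pooling. Theorem 3.3 borrows the idea of reading neurons from bends. Pruning also requires stability, because a ticket only approximates the original network, and inverse stability fails in general (Petersen et al., 2021). We know of no earlier global Lipschitz bound in terms of label error for deep pooled ReLU networks.

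## 3 When Image-level Tasks Are a Sufficient Criterion for Pruning

### 3.1 Preliminary

**Images.** An image $x$ has pixels $x_u\in\mathbb R^c$ indexed by $u\in\mathbb Z_D^d$. We write $|\cdot|$ for the Euclidean norm and set $\|x\|=\max_u|x_u|$. Let $B_\rho=\{u:|u|_\infty\le\rho\}$, $\mathbf e=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

**Deep ReLU networks.** Following Li et al. (2022), we use circular padding, stride one and no biases. With $\sigma(t)=\max(t,0)$, $s\ge1$ and $h^0(x)=x$, define
$$z_i^l(x)_u=\sum_{t\in B_s}\langle W^l_{i,t},h^{l-1}(x)_{u+t}\rangle,\qquad h_i^l=\sigma(z_i^l),\qquad 1\le l\le L .$$
The neuron $(l,i,u)$ depends on the *window* $u+B_{sl}$. Its *corners* are the two pixels $u\pm sl\mathbf 1$. Put
$$r=sL,\qquad K=(2s+1)^d,\qquad N=(16r+2)^d .$$
We assume $D\ge8r+1$ throughout. Average pooling is $Pv=D^{-d}\sum_uv_u$. The score is $S(x)=\sum_ia_iPh_i^L(x)$, and the label records whether $S(x)>0$. The parameter vector is $\theta=(W,a)$.

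A *Gaussian network* has $L\ge3$ layers of width $m$. Its weights are independent centered Gaussians, with one positive variance per layer.

**Tickets.** A ticket with pruning rate $p$ is a parameter vector for the same architecture in which at least a fraction $p$ of the entries vanish. The other entries are arbitrary, so every finetuning or rewinding method is covered.

**Features.** A *feature of radius $r$* is a translation-equivariant map $f$ such that $f(x)_u\ge0$ depends only on the pixels in $u+B_r$, and $f(tx)=tf(x)$ for $t\ge0$. Every last-layer channel of a network or a ticket is such a feature. The feature error and the pooled error are
$$\|f-g\|=\sup_{\|x\|\le1}\max_u|f(x)_u-g(x)_u|,\qquad \|Pf-Pg\|=\sup_{\|x\|\le1}|Pf(x)-Pg(x)| .$$
Small feature error in all channels implies a small change in the output of every Lipschitz downstream head. In this sense it certifies that a ticket is universal.

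**Constants.** The letter $C$ denotes constants depending only on $s,d$. The constants $C_L$ may also depend on $L$. Their values may change from line to line.

### 3.2 Pruning with Pooled Features

For linear networks, equal pooled outputs do not imply equal feature maps (Li et al., 2022). The following property removes this ambiguity.

**Definition.** Let $T\ge1$. A feature $f$ of radius $r$ is *$T$-isolatable* if every $x$ with $\|x\|\le1$ agrees on $B_r$ with an image $y$ such that $y$ is supported in $B_{3r}$, $\|y\|\le T$, and $f(y)_u=0$ for all $u\ne0$.

**Theorem 3.1.** *If $f$ is $T$-isolatable, then every feature $g$ of radius $r$ satisfies*
$$\|f-g\|\le N^2T\,\|Pf-Pg\| .$$

The theorem makes no assumption on the widths, the weights or the internal architecture that computes $g$. The proof is in Appendix A.

### 3.3 The Cost of Depth

**Theorem 3.2.** *Consider a Gaussian network with $c\ge C_L$ and $m\ge C_Lc$. Each last-layer channel $f$ has the following properties with probability at least $1-e^{-c/C_L}$.*

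*(a) It is $L^C(2s+1)^{L/2}$-isolatable. Hence every feature $g$ of radius $r$ satisfies*
$$\|f-g\|\le L^{C}(2s+1)^{L/2}\,\|Pf-Pg\| .$$

*(b) Some last-layer channel $g\neq f$ of a network with the same depth and kernel size satisfies*
$$\|f-g\|\ge L^{-C}(2s+1)^{L/2}\,\|Pf-Pg\| .$$

*(c) If $L\ge C$, some such channel satisfies*
$$\|Pf-Pg\|\le e^{-L/20}\|f\|,\qquad \|f-g\|\ge(1-CL^{-1/3})\|f\| .$$

*Moreover, let $p<1$ and let $m$ be large enough in terms of $p,c,L,s,d$. Then in each of (b) and (c), a single ticket with pruning rate $p$ provides $g$ for all channels in which this event occurs.*

If also $c\ge C_L\log m$, a union bound gives (a) for all channels at once. Matching the pooled features then certifies a universal ticket. Parts (b) and (c) show that the required precision is exponential in the depth. The ticket in (c) blurs each feature over a box of radius $\lfloor r/2\rfloor$, so it loses the spatial detail that a detector needs. The proof is in Appendix B.

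### 3.4 Finetuning with Labels Only

We now keep only one bit per image, and allow the classifier $a$ to be finetuned too. Two parameter vectors are *equivalent* if they are related by the following operations, which preserve all labels:

- permuting the channels of a layer;
- multiplying a filter by a positive number and dividing its outgoing weights by that number;
- multiplying $a$ by a positive number.

A dead channel can be altered without any effect, so some nondegeneracy is needed. We call a network *responsive* if it satisfies two conditions.

- **(R1)** For almost every image, at least two channels are positive at every layer and position.
- **(R2)** For each neuron and each of its two corners, the preactivation takes both signs on images supported at that corner. The score takes both signs on images supported at one pixel.

Let $\mu$ be a distribution whose density is bounded below by a positive constant near the origin. Any image distribution with added Gaussian noise qualifies. Let $\operatorname{err}(\theta')$ be the $\mu$-probability that $\theta'$ and $\theta$ give different labels.

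**Theorem 3.3.** *Fix $c\ge2$, any depth and any widths. For every responsive $\theta$ outside a proper algebraic set, there is $A=A(\theta,D,\mu)<\infty$ with the following property. Every parameter vector $\theta'$ is equivalent to some $\theta''$ with*
$$|\theta''-\theta|+\max_{l,i}\big\|h^l_{i,\theta''}-h^l_{i,\theta}\big\|\le A\operatorname{err}(\theta') .$$
*A Gaussian network with $c\ge C_L\log m$ and $m\ge C_Lc\log m$, where $m\ge2$, is responsive with probability at least $1-e^{-c/C_L}$.*

The conclusion includes the intermediate feature maps used by multi-scale detection heads. Unlike the constant in Theorem 3.2, $A$ comes from a compactness argument and is not explicit. The proof, in Appendix C, rests on the fact that a preactivation is additive in its two corners.

## 4 Conclusion

In the deep ReLU networks studied here, image-level agreement controls pixel-level agreement linearly. For pooled features of Gaussian networks, the best constant is $(2s+1)^{L/2}$ up to polynomial factors. This gives a precise form to the concern of Li et al. (2022): pooling retains the information about location, but depth makes that information exponentially faint.

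The results assume no biases, stride one, and images larger than the receptive field. The errors in Theorems 3.1 and 3.2 are worst-case over images. The tickets in the lower bound are constructed, and we do not show that gradient descent finds them. We also do not analyze the reconstruction loss itself.

## A Proof of Theorem 3.1

Put $\varepsilon=\|Pf-Pg\|$, and let $y$ be supported in $B_{3r}$. Place $\lfloor D/(8r+1)\rfloor^d\ge D^d/N$ translates of $y$ on a grid of spacing $8r+1$. No window meets two copies, and both features vanish on a zero window. Pooling this image gives
$$\Big|\sum_u\big(f(y)_u-g(y)_u\big)\Big|\le N\|y\|\varepsilon .\tag{1}$$

Let $\|x\|\le1$ and take its isolating image $y$. Since $g\ge0$,
$$g(x)_0=g(y)_0\le\sum_ug(y)_u\le\sum_uf(y)_u+NT\varepsilon=f(x)_0+NT\varepsilon .\tag{2}$$
By equivariance, (2) holds at every position.

For the reverse inequality we may assume that $x$ is supported in $B_r$. Applying (1) to $x$, and then (2), gives
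$$f(x)_0-g(x)_0\le N\varepsilon+\sum_{u\in B_{2r}\setminus\{0\}}\big(g(x)_u-f(x)_u\big)\le(4r+1)^dNT\varepsilon\le N^2T\varepsilon .\qquad\blacksquare$$

## B Proof of Theorem 3.2

By homogeneity we may take the variance to be $1/K$ in the first layer and $2/(Km)$ in the others. Let $n=c(2r+1)^d$ be the dimension of a window of radius $r$.

A *site* is a pair $\alpha=(x,u)$, and $\alpha+t=(x,u+t)$. Put $\phi^0(\alpha)=x_u$ and $\phi^l(\alpha)=\sqrt{2/m}\,h^l(x)_u$ for $l\ge1$. Then
$$z_i^l(x)_u=\langle G_i^l,\Phi^l(\alpha)\rangle,\qquad \Phi^l(\alpha)=K^{-1/2}\big(\phi^{l-1}(\alpha+t)\big)_{t\in B_s},$$
where $G^l_i$ is a standard Gaussian vector independent of $\Phi^l$.

**The limiting kernel.** For $\alpha=(x,u)$ and $\beta=(x',u')$, set $\kappa^0(\alpha,\beta)=\langle x_u,x'_{u'}\rangle$ and
$$Q^l(\alpha,\beta)=\frac1K\sum_{t\in B_s}\kappa^{l-1}(\alpha+t,\beta+t),\qquad \kappa^l(\alpha,\beta)=2\,\mathbb E\,\sigma(Z_\alpha)\sigma(Z_\beta),$$
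where $Z$ is a centered Gaussian process with covariance $Q^l$. Passing from $Q^l$ to $\kappa^l$ preserves variances and applies to correlations the map
$$\psi(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$$
(Cho and Saul, 2009). This map is increasing and 1-Lipschitz, and $\psi(\gamma)\ge\gamma$.

Let $p_l$ be the law of a sum of $l$ independent uniform elements of $B_s$. By induction,
$$Q^l(\alpha,\alpha)=\sum_vp_l(v)|x_{u+v}|^2,$$
$$Q^l(\alpha,\alpha)-2Q^l(\alpha,\beta)+Q^l(\beta,\beta)\le\sum_vp_l(v)|x_{u+v}-x'_{u'+v}|^2 .\tag{3}$$
The same statements hold for $\kappa^l$.

The bounds $\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$ and $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ give $1-\psi(1-\delta)\ge\delta-1.2\,\delta^{3/2}$. Also $j^{-2}-1.2j^{-3}\ge(j+1)^{-2}$ for $j\ge3$. Hence the iterates of $\psi$ satisfy
$$\psi^{\circ l}(0)\le1-(l+3)^{-2}.\tag{4}$$

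The next lemma is a uniform form of the kernel concentration of Daniely et al. (2016).

**Lemma B.1.** *Fix $\tau>0$, and let $m/c$ be large enough in terms of $\tau,L,s,d$. With probability at least $1-e^{-c}$, the following hold for all $l\le L$. The map $x\mapsto\phi^l(x,u)$ is $\Lambda$-Lipschitz, where $\Lambda=(18K)^{L/2}$. For all sites in images of norm at most one,*
$$|\langle\phi^l(\alpha),\phi^l(\beta)\rangle-\kappa^l(\alpha,\beta)|\le\tau .$$

*Proof.* The matrix with rows $G_i^l$ has norm at most $3\sqrt{Km}$, except with probability $e^{-m/2}$. This gives the Lipschitz bound.

Fix two sites. Given the lower layers, the inner product is an average of $m$ independent subexponential variables. Its mean is a uniformly continuous function of the Gram matrix of $\Phi^l(\alpha),\Phi^l(\beta)$ on bounded sets. Bernstein's inequality and induction on $l$ give error at most $\tau/2$, except with probability $C'e^{-m/C'}$, where $C'=C'(\tau,L,s,d)$.

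Both the inner product and, by (3), the kernel are Lipschitz functions of two windows. A union bound over a net of size $(C\Lambda^2/\tau)^{2n}$ finishes the proof. $\square$

We take $\tau$ small enough in terms of $L,s,d$ for the estimates below. When studying layer $l$, we condition on lower layers that satisfy Lemma B.1.

**Lemma B.2.** *(i) Let $V$ be a $\Lambda'$-Lipschitz map from the unit ball of a normed space of dimension at most $k$ into a Euclidean space, with $|V|\le b\le\Lambda'$. For a standard Gaussian $G$, with probability at least $1-e^{-k}$,*
$$\sup|\langle G,V\rangle|\le Cb\sqrt{k\log(2\Lambda'/b)} .$$
*(ii) Let $X,Y$ be centered Gaussian arrays with $M$ rows and at most $N$ columns, whose covariances differ entrywise by at most $\epsilon$. Then*
$$\big|\mathbb E\min_j\max_uX_{ju}-\mathbb E\min_j\max_uY_{ju}\big|\le3\sqrt{\epsilon\log(MN)} .$$

*Proof.* For $t\le\Lambda'$, the range of $V$ has a $t$-net of size $(3\Lambda'/t)^k$. Part (i) follows from Dudley's inequality and Gaussian concentration (Vershynin, 2018).

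For (ii) we adapt the argument of Chatterjee (2005). Let
$$F(X)=-\lambda^{-1}\log\sum_j\Big(\sum_ue^{\lambda X_{ju}}\Big)^{-1}.$$
The difference $F(X)-\min_j\max_uX_{ju}$ lies in $[-\lambda^{-1}\log M,\lambda^{-1}\log N]$. The absolute values of the entries of the Hessian of $F$ sum to at most $4\lambda$. Gaussian interpolation therefore gives $|\mathbb EF(X)-\mathbb EF(Y)|\le2\lambda\epsilon$. Now optimize $\lambda$. $\square$

The main step is to make one channel strongly negative at many positions simultaneously.

**Lemma B.3.** *Fix a channel $z=z^l_i$ and a nonempty set $\Sigma\subseteq B_{3r}$. Put $q(u)=p_l(\Sigma-u)$. With conditional probability at least $1-e^{-c/C_L}$, there is an image $\omega$ supported in $\Sigma$, with $\|\omega\|\le1$, such that*
$$z(\omega)_u\le-L^{-C}\sqrt{c\,q(u)}\qquad\text{for all }u .$$
*The same holds for $-z$.*

*Proof.* If $q(u)=0$, then $z(\omega)_u=0$. There are at most $N$ other positions, and at each of them $q(u)\ge K^{-L}$. We consider only these positions.

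Put $\epsilon=1/(2500N(L+2)^2)$ and $M=\lceil e^{c\epsilon^2/8}\rceil$. A random choice gives $\lfloor e^{c\epsilon^2/4}\rfloor$ unit vectors in $\mathbb R^c$ whose pairwise inner products are at most $\epsilon$ in absolute value. Use distinct ones as the pixels on $\Sigma$ of images $\omega_1,\dots,\omega_M$, and set the other pixels to zero. Let $X_{ju}=z(\omega_j)_u/\sqrt{q(u)}$.

We compare these images with *ideal* images, whose nonzero pixels are exactly orthonormal in a larger space. The limiting variances are the same. The limiting correlations differ by at most $\epsilon$ in every layer, by induction, Cauchy–Schwarz and the Lipschitz property of $\psi$.

For ideal images, a second induction shows that the correlation of $Q^l$ between $(j,u)$ and $(j',u')\ne(j,u)$ is a number $\Gamma(u,u')$ independent of $j,j'$. Indeed, distinct sites stay distinct after adding the same $t$, and distinct input sites are orthogonal. The same induction gives $\Gamma(u,u')\le\psi^{\circ(l-1)}(0)$. Averaging over arbitrarily many ideal images shows that $\Gamma$ is positive semidefinite.

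The ideal correlations are thus the covariances of
$$Y_{ju}=\xi_u+b_u\zeta_{ju}.$$
Here $\xi$ has covariance $\Gamma$, the $\zeta_{ju}$ are independent standard Gaussians, and $1/(L+2)\le b_u\le1$ by (4). If $\tau\le\epsilon K^{-L}$, the covariances of $X$ and $Y$ differ by at most $2\epsilon$.

Put $t=\sqrt{\log M/(4N)}$ and $w=t/(L+2)$. For $c\ge C_L$ we have $t\ge1$. Each row of $\zeta$ then has all entries below $-t$ with probability at least $e^{-2Nt^2}=M^{-1/2}$. Some row does so, except with probability $e^{-\sqrt M}$. Hence
$$\mathbb E\min_j\max_uY_{ju}\le-(1-e^{-\sqrt M})w+2\sqrt N\le-3w/4 .$$
By Lemma B.2(ii), replacing $Y$ by $X$ costs at most $6\sqrt{\epsilon\log M}\le w/4$. Gaussian concentration now gives $\min_j\max_uX_{ju}\le-w/4$, except with probability $e^{-w^2/64}$. Finally, $w\ge L^{-C}\sqrt c$. The statement for $-z$ follows by symmetry. $\square$

From now on $z$ is a last-layer preactivation and $f=\sigma(z)$.

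**Proof of (a).** Take $\omega$ from Lemma B.3 with $\Sigma=B_{3r}\setminus B_r$. If $u\in B_{2r}\setminus\{0\}$, then $q(u)\ge(2s+1)^{-L}$. To see this, choose a nonzero coordinate of $u$ and let all $L$ steps be extreme and outward in that coordinate.

Let $x$ be supported in $B_r$ with $\|x\|\le1$, and set $y=x+T\omega$. Positions outside $B_{2r}$ do not see $x$, so $z(y)_u=Tz(\omega)_u\le0$ there.

For $u\in B_{2r}\setminus\{0\}$, apply Lemma B.2(i) to
$$\Phi^L(\omega'+x/T,u)-\Phi^L(\omega',u).$$
Here $x$ varies as above, and $\omega'$ varies over all images of norm at most one that vanish on $B_r$. This map is $2\Lambda$-Lipschitz. Its norm is at most $2/T$, by (3) and Lemma B.1. Hence, uniformly in $x$,
$$z(y)_u=Tz(\omega+x/T)_u\le-TL^{-C}(2s+1)^{-L/2}\sqrt c+C\sqrt{n\log(2\Lambda T)} .$$
Take $T=L^{C'}(2s+1)^{L/2}$. The right side is at most $\sqrt c\,(-L^{C'-C}+L^C\sqrt{C'})$, which is negative for a large enough $C'=C'(s,d)$. Thus $f$ is $T$-isolatable. Theorem 3.1 gives the inequality, since $N\le L^C$.

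**Blurred features.** Lemma B.3 for $-z$ and $\Sigma=B_r$ gives
$$\|f\|\ge L^{-C}\sqrt c .\tag{5}$$
For an integer $0\le\rho<r$, let $f_\rho(x)_u$ be the value of $f$ at $u$ after the pixels outside $u+B_\rho$ are set to zero. Put $\pi_\rho=1-p_L(B_\rho)$, so that $\pi_\rho\ge(2s+1)^{-L}$. By (3) and Lemma B.2(i) with $b=2\sqrt{\pi_\rho}$,
$$\|f-f_\rho\|\le\eta_\rho:=L^C\sqrt{c\,\pi_\rho}\qquad\text{for all such }\rho .\tag{6}$$

Let $\nu$ be a probability vector on $B_\delta$, and suppose $\rho=r-2s-\delta\ge0$. Write $(\nu*f)(x)_u=\sum_v\nu(v)f(x)_{u+v}$. Then $\nu*f_\rho$ is a continuous feature of radius $s(L-2)$, and its pooled value is $Pf_\rho$.

A network of depth $L$ approximates this feature arbitrarily well. Its first $L-2$ layers collect the positive and negative parts of all coordinates of the window $\bar x$ of radius $s(L-2)$. Layer $L-1$ can then compute any functions of the form $\sigma(\langle w,\bar x\rangle+b|\bar x|_1)$. On the sphere $|\bar x|_1=1$, these span a dense subspace of the continuous functions (Leshno et al., 1993). Homogeneity extends the approximation to the ball, as in Bamberger et al. (2023). Layer $L$ forms the linear combination, and its ReLU cannot increase the error because the target is nonnegative.

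We obtain a channel $g$ with
$$\|Pf-Pg\|\le2\eta_\rho,\qquad\|g-\nu*f\|\le2\eta_\rho .\tag{7}$$

**Proof of (b).** Take $\nu$ uniform on $\{0,\mathbf e\}$ and $\delta=1$. A coordinate of the walk reaches $r-2s$ only if its steps fall short of $s$ by at most $2s$ in total. Thus
$$\pi_\rho\le2d(L+1)^{2s}(2s+1)^{-L}.$$

Choose $x$ supported in $B_r$ with $\|x\|\le1$ and $f(x)_0=\|f\|$. The values $f(x)_{j\mathbf e}$ fall to zero by $j=2r+1$, so some step has size at least $\|f\|/(2r+1)$. Therefore
$$\|f-\nu*f\|\ge\Delta:=\|f\|/(4r+2).$$
If $\Delta\ge4\eta_\rho$, then (7) gives $\|f-g\|\ge\Delta/2\ge(\Delta/4\eta_\rho)\|Pf-Pg\|$. Otherwise $g=0$ satisfies $\|f-g\|\ge(\Delta/4\eta_\rho)\|Pf-Pg\|$. By (5), $\Delta/4\eta_\rho\ge L^{-C}(2s+1)^{L/2}$.

**Proof of (c).** Take $\nu$ uniform on $B_\delta$, with $\delta=\lfloor r/2\rfloor$. Hoeffding's inequality gives
$$\pi_\rho\le2de^{-\rho^2/(2s^2L)}\le Ce^{-L/8}.$$
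With (5) and (7), this proves the pooled bound for $L\ge C$.

Let $\rho_0=\lceil L^{2/3}\rceil$. Hoeffding's inequality also gives $\eta_{\rho_0}\le\|f\|/L$ for $L\ge C$. By (6), some $x$ of norm at most one, supported in $B_{\rho_0}$, has $f(x)_0\ge\|f\|-\eta_{\rho_0}$. Again by (6), $f(x)_v\le\eta_{\rho_0}$ for $v\notin B_{2\rho_0}$. Hence
$$(\nu*f)(x)_0\le\Big(\frac{4\rho_0+1}{2\delta+1}\Big)^d\|f\|+\eta_{\rho_0}\le CL^{-1/3}\|f\| .$$
Together with (7), this proves (c).

**Realization by a ticket.** For every $j\ge1$, apply Lemma B.2(i) to $\Phi^L(x+2^{-j}x',0)-\Phi^L(x,0)$, with $b=2^{-j}\Lambda$, $\Lambda'=3\Lambda$ and $k=2n+j$. Except with probability $e^{-c}$, this gives $f$ a modulus of continuity independent of $m$. We include this in the event of the theorem.

By the Arzelà–Ascoli theorem, the possible targets $\nu*f_\rho$ have a finite $\eta_\rho/2$-net that does not depend on $m$. Approximate each member within $\eta_\rho/2$ as above, and run these networks in parallel. The first $L-1$ layers have a width independent of $m$. Each last-layer channel selects the appropriate member, so (7) still holds. This ticket uses $O(m)$ of at least $m^2$ weights. $\blacksquare$

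## C Proof of Theorem 3.3

**Corners.** For a neuron in layer $l$, let $\nabla_-$ and $\nabla_+$ denote the gradients with respect to its lower and upper corner. No smaller window, and no other window of the same size, contains both corners. The preactivation is therefore *additive* in its corners: it is a sum of two functions, each of which ignores one corner. In particular, $\nabla_-z$ does not depend on the upper corner, and $\nabla_+z$ does not depend on the lower one. This holds for all weights.

**Genericity.** A *pattern* declares each neuron on or off. It is *admissible* if at least two channels are on at each layer and position. A pattern turns each preactivation, and the score, into a linear form in $x$. We call this a *formal form*. We require the following for all admissible patterns.

- **(G1)** If $(l,i)\ne(l',i')$, the formal gradients $\nabla_-z^l_i$ and $\nabla_-z^{l'}_{i'}$ are linearly independent in $\mathbb R^c$, even when they are computed from different patterns. The same holds for $\nabla_+$.
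- **(G2)** The formal derivative of $S$ with respect to each activation and each input coordinate is nonzero.
- **(G3)** Let $I$ be a nonempty set of channels in layer $l$. If $l<L$, then $\sum_{k\in I}W^{l+1}_{i,-s\mathbf 1,k}\nabla_-z^l_k\ne0$ for all $i$. If $l=L$, then $\sum_{k\in I}a_k\sum_tW^L_{k,t}\ne0$.

Each condition fails on a proper algebraic set. For (G1), let $l\ge l'$. The first gradient is $J^\top W^l_{i,-s\mathbf 1}$, where $J$ generically has rank at least two, because an admissible pattern contains two disjoint paths. Neither $J$ nor the second gradient involves $W^l_{i,-s\mathbf 1}$, and the second gradient is generically nonzero. For (G2) and (G3), take all weights positive.

**A hypothetical counterexample.** The feature maps are locally Lipschitz in the weights, so it suffices to bound $|\theta''-\theta|$. Rescale $\theta$ so that all filters and $a$ have norm one.

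Suppose the bound fails. Then for each positive integer $n$ there is $\theta_n$ all of whose equivalents satisfy
$$|\theta''-\theta|>n\operatorname{err}(\theta_n).\tag{8}$$
Equivalents can be arbitrarily close to zero, so $\operatorname{err}(\theta_n)\to0$. Labels are invariant under positive scaling of $x$. Hence the set where the labels differ has volume $O(\operatorname{err}(\theta_n))$ in each bounded region.

Rescale $\theta_n$ so that its nonzero filters, and its classifier if nonzero, have norm one. Fix a nonprincipal ultrafilter on $\mathbb N$. Limits are taken along it, and "most $n$" means a set that belongs to it. We call the neurons of $\theta_n$ *ticket neurons*. Steps 1–4 show that $\theta_n\to\theta$ after a permutation. Step 5 contradicts (8).

**Simple zeros.** Let $\mathcal H$ be the finite set of hyperplanes defined by

- the nonzero formal forms of the neurons of $\theta$, and
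- the limits of the normalized formal forms of ticket neurons, for those forms that are nonzero for most $n$.

Each normal is supported in a window. By induction on layers, (R1) and (G1) show that on each chamber of $\mathcal H$ the pattern of $\theta$ is constant and admissible, and no neuron of $\theta$ vanishes.

A *simple zero* of a neuron of $\theta$ is a zero that lies on exactly one hyperplane of $\mathcal H$. The normal of that hyperplane is a formal form of the neuron. It is supported in the window and involves both corners, so it determines the layer and the position. By (G1) it also determines the channel. Thus no other neuron of $\theta$ vanishes there, and the preactivation is linear nearby.

Call an image *generic* if it avoids all proper subspaces of the form $E+V$. Here $E$ is a member of $\mathcal H$ or the intersection of two members, and $V$ consists of the images supported on a given set of at most two pixels. A slice $x+V$ through a generic image meets each $E$ transversally or not at all.

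By (R2), homogeneity and Lipschitz continuity, a preactivation takes all real values when one corner varies. Its zero set separates $\mathbb R^c$, so it is not covered by finitely many affine subspaces of codimension two. Hence *from a generic image, a simple zero of any neuron can be reached by changing only one of its corners, whichever we choose.*

**Lemma C.1.** *If $\sum_kb_k|z^l_k(x)_u|$ is additive in the corners of its window, then $b=0$.*

*Proof.* Near a simple zero of channel $k$, the other terms are linear. The remaining term is $b_k$ times the absolute value of a linear form that involves both corners. It is additive only if $b_k=0$. $\square$

**Lemma C.2.** *A simple zero of a neuron $z$ can be changed outside its window into a simple zero where $S=0$. Near the new point, $S=\ell+b|z|$, where $b\ne0$ and the linear forms $\ell,z$ are independent.*

*Proof.* Let the neuron be at $u$, and vary the pixels $\xi,\zeta$ at $u\pm(r+1)\mathbf e$. No window contains both, so $S=F(\xi)-G(\zeta)$. By (R2), $F$ and $G$ are onto.

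Each hyperplane of $\mathcal H$ involves at most one of the two pixels. Avoiding new hyperplanes therefore removes finitely many affine hyperplanes of values of $\xi$, and likewise of $\zeta$. What remains has finitely many components, and their images are intervals whose closures cover $\mathbb R$. So $F$ and $G$ still have a common value. The local description follows from (G2), which gives $b\ne0$ and shows that $\ell$ involves pixels outside the window. $\square$

**Switching.** A ticket neuron *switches* at $x$ if, in each ball around $x$, it takes both signs for most $n$. Suppose nothing below layer $l$ switches at $x$. Then for most $n$ the ticket preactivations of layer $l$ are formal forms on a fixed ball. If one of them switches, its normalized limit defines a hyperplane of $\mathcal H$ through $x$.

It follows that nothing switches off $\mathcal H$. At a simple zero of $(l,i,u)$, nothing below layer $l$ switches, because the normal involves both corners. A ticket neuron of layer $l$ that switches there sits at $u$, and the line spanned by its gradient tends to that of $(l,i,u)$.

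Call layer $l$ *matched* if some ticket neuron of layer $l$ switches at each simple zero of each neuron of that layer.

**Step 1: the last layer is matched.** Move a simple zero as in Lemma C.2. If nothing switches at the new point, the ticket's score is linear on a fixed ball for most $n$. In that ball, $\{\ell+b|z|>0\}$ differs from every half-space, and from the empty set, in a volume bounded below. This contradicts $\operatorname{err}(\theta_n)\to0$.

So some ticket neuron switches. It lies in layer $L$ at the same position. Its window was not changed, so it also switches at the original point.

**Step 2: all layers are matched.** Suppose layer $l$ is matched. We first prove:

> $(*)$ At each generic image and each position, the lines spanned by $\nabla_-$ of the ticket channels in layer $l$ converge, in some order, to the distinct lines $\mathbb R\nabla_-z_i^l$. The same holds for $\nabla_+$.

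Given $i$, change the upper corner to reach a simple zero of channel $i$. A ticket channel $j$ switches there, so its line tends to $\mathbb R\nabla_-z^l_i$. Neither line depends on the upper corner, so this also holds at the original image. By (G1), different $i$ give different $j$. The widths are equal, so $i\mapsto j$ is a bijection. The argument for $\nabla_+$ is symmetric.

Now let $x$ be a simple zero of $(l-1,k,u)$. The neurons of layer $l$ at $u+s\mathbf 1$ have the same lower corner. Suppose no ticket neuron of layer $l-1$ switches at $x$. Then the ticket's lines in $(*)$ are the same on both sides of the hyperplane.

However, $\nabla_-z^l_i$ jumps by $W^l_{i,-s\mathbf 1,k}\nabla_-z^{l-1}_k$. By (G1) and (G3), its line changes. By (G1), it cannot become the former line of another channel. The two sets of lines therefore differ, a contradiction. So layer $l-1$ is matched.

**Gluing.** Fix a layer $l$, work at position $0$, and write $z_i=z^l_i(\cdot)_0$. A *slice* is obtained from a generic image by varying the two corners $(\xi,\zeta)$. The lower-layer neurons that feed into $z_i$ and see $\xi$ divide $\mathbb R^c$ into open convex regions $X$ of constant signs, with dense union. Define regions $Y$ for $\zeta$ in the same way. Join $X$ to $Y$ in a graph $\mathcal G_i$ if $z_i$ vanishes somewhere in $X\times Y$.

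**Lemma C.3.** *The graph $\mathcal G_i$ is connected.*

*Proof.* Write $z_i=F(\xi)-G(\zeta)$. The sets $F(X)$ and $G(Y)$ are open intervals, and edges correspond to overlaps.

Suppose a value $t$ lies in no $F(X)$. Then $\{F=t\}$ lies in the boundaries of the regions. By (G1), it is covered by finitely many intersections of two nonparallel hyperplanes. This is impossible, because it separates $\mathbb R^c$.

Both families of intervals therefore cover $\mathbb R$. Different components of $\mathcal G_i$ would give disjoint nonempty open sets covering $\mathbb R$. $\square$

We will use Lemma C.3 for functions of the form
$$g(x)=\sum_{t\in B_s}\sum_kw_{t,k}\,\sigma\big(\varsigma_kz^{l-1}_k(x)_t\big),\qquad\varsigma_k=\pm1 .\tag{9}$$
For $l=1$, (9) means a linear form on the window. Such a function is affine on each $X\times Y$. Its gradient $\nabla_-g$ depends only on $X$, and $\nabla_+g$ depends only on $Y$. We need two further facts.

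**(F1)** *If $g=\lambda z_i$ on one slice, the same identity holds on images supported at the lower corner. On those images the $z_i$ are nonzero and pairwise nonproportional.*

For the first claim, send $\xi$ to infinity along rays and use homogeneity. For the second, continuity shows that each value of $z_i$ is given by an admissible formal form. On some open set of corner values these forms are fixed, and (G1) applies.

**(F2)** *If $g=\lambda z_i$ everywhere, then $w=\lambda W^l_i$. If also $\lambda\ne0$, then all $\varsigma_k=1$.*

This is immediate for $l=1$. For $l>1$, write $\sigma(t)=(t+|t|)/2$ and apply Lemma C.1 at each position $t$ of layer $l-1$. This gives $w=\lambda W^l_i$. What remains is
$$\lambda\sum_{k:\varsigma_k=-1}\sum_tW^l_{i,t,k}\,z^{l-1}_k(x)_t=0 .$$
Taking $\nabla_-$ and using (G3) proves the claim about signs.

**Step 3: the filters converge.** Let $\theta_\infty=\lim\theta_n$. We argue by induction on $l$. Assume that, after a permutation, the filters of $\theta_\infty$ equal those of $\theta$ below layer $l-1$, and equal them up to signs in layer $l-1$.

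The preactivation $g_j$ of channel $j$ in layer $l$ of $\theta_\infty$ then has the form (9). Its filter has norm one, since $(*)$ excludes zero filters. By (F2) with $\lambda=0$, $g_j$ is not identically zero.

Take a slice through a generic image where $g_j\ne0$. By the proof of $(*)$, channel $j$ switches somewhere in this slice, and $g_j$ vanishes there. So $g_j$ is nonconstant on the slice. By symmetry between the corners, assume $\nabla_-g_j\ne0$ on some region $X$. Gradients of ticket preactivations converge at generic images. Hence $(*)$ shows that $\nabla_-g_j$ is parallel to $\nabla_-z_i$ on $X$ for a unique $i$.

Let $Y$ be a neighbor of $X$ in $\mathcal G_i$. The zeros of $z_i$ in $X\times Y$ form an open piece of a hyperplane, which projects onto an open set of $\xi$. We can therefore choose a simple zero $(\xi,\zeta)\in X\times Y$ such that $(\xi,\zeta')$ is generic for some $\zeta'$. The ticket channel that switches there has limiting line $\mathbb R\nabla_-z_i$. By $(*)$, it is channel $j$. Thus $g_j=\lambda z_i$ on $X\times Y$, with $\lambda\ne0$.

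In particular, $\nabla_+g_j=\lambda\nabla_+z_i$ on $Y$. The same argument now passes from $Y$ to its neighbors, with the same $\lambda$. By Lemma C.3 and continuity, $g_j=\lambda z_i$ on the whole slice.

By (F1), $g_j$ is nonzero on some image supported at the lower corner, so it is nonconstant on every slice. The argument therefore applies to every slice, and (F1) forces the same $i$ and $\lambda$ each time. Hence $g_j=\lambda z_i$ everywhere.

By (F2), all signs in layer $l-1$ are positive, and filter $j$ equals $\pm W_i^l$. By $(*)$, $j\mapsto i$ is a bijection. This completes the induction. Only the signs in layer $L$ remain undetermined.

**Step 4: the classifier converges.** Say that $S$ *changes sign* at $x$ if it takes both signs in every neighborhood of $x$.

**Lemma C.4.** *Suppose $U=\sum_ib_iP\sigma(\varsigma_iz_i^L)$ vanishes wherever $S$ changes sign. Then $b=\lambda a$ for some $\lambda$. If $\lambda\ne0$, then all $\varsigma_i=1$.*

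*Proof.* Choose images $y_\pm$ supported at $(3r+1)\mathbf e$ with $S(y_\pm)=\pm1$. Let $x$ be supported in $B_r$. No window meets both supports, so $S(x+ty_\pm)=S(x)\pm t$ and $U(x+ty_\pm)=U(x)+tU(y_\pm)$ for $t\ge0$.

If $S(x)>0$, then $S$ changes sign at $x+S(x)y_-$, so $U(x)=-U(y_-)S(x)$. Likewise, $U(x)=U(y_+)S(x)$ if $S(x)<0$. If $S(x)=0$, then $S$ changes sign at $x$, so $U(x)=0$. Taking $x$ to be a translate of $y_+$ gives $U(y_+)=-U(y_-)=:\lambda$. Thus $U=\lambda S$ on images supported in $B_r$.

Lemma C.1 in layer $L$ gives $b=\lambda a$. On these images we are left with $\lambda\langle w,Ph^{L-1}\rangle=0$, where
$$w=\sum_{i:\varsigma_i=-1}a_i\sum_tW^L_{i,t}.$$
If $\lambda\ne0$, then $w=0$, by Lemma C.1 in layer $L-1$, or directly if $L=1$. Now use (G3). $\square$

Since the label errors tend to zero, the score $S_\infty$ of $\theta_\infty$ satisfies $SS_\infty\ge0$ everywhere. It therefore vanishes wherever $S$ changes sign. The classifier of $\theta_n$ is nonzero for most $n$, because $S>0$ on an open set, so its limit has norm one. Lemma C.4 gives $\lambda=\pm1$ and positive signs, and $SS_\infty\ge0$ gives $\lambda=1$. Hence $\theta_\infty=\theta$.

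**Step 5: linearization.** Let $\delta_n=|\theta_n-\theta|$. By (8), $\delta_n>0$ and $\operatorname{err}(\theta_n)/\delta_n\to0$. Put $\dot\theta=\lim(\theta_n-\theta)/\delta_n$, a unit vector. By our normalization, each $\dot W^l_i$ is orthogonal to $W^l_i$, and $\dot a$ is orthogonal to $a$. We show that $\dot\theta=0$.

Near a point off $\mathcal H$, the ticket's score is $S+\delta_n\dot S+o(\delta_n)$. Here $\dot S$ is the derivative of the formal form of $S$ in the direction $\dot\theta$. At each zero of $S$ off $\mathcal H$ we have $\dot S=0$. Otherwise, since $\nabla S\ne0$ by (G2), the labels would differ on a slab of volume at least a constant times $\delta_n$.

Assume $\dot\theta$ vanishes below layer $l$. Let
$$g(x)=\sum_t\langle\dot W^l_{i,t},h^{l-1}(x)_t\rangle,$$
which has the form (9). Take a simple zero of $z_i$ and move it to a point $x$ as in Lemma C.2. This does not change the value of $g$.

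The zero set of $S$ approaches $x$ from both adjacent chambers, so both linear formulas for $\dot S$ vanish at $x$. The two formal forms of $S$ differ by $\beta z_i$, where $\beta$ is the nonzero derivative in (G2). Differentiating this identity in the weights gives
$$0=\dot\beta z_i(x)+\beta g(x)=\beta g(x).$$

Thus $g$ vanishes at all simple zeros of $z_i$. It is therefore a multiple of $z_i$ on $X\times Y$ for each edge of $\mathcal G_i$. The multiple is determined by $X$ alone, and also by $Y$ alone. Lemma C.3 and (F1) give $g=\lambda z_i$ everywhere. By (F2), $\dot W^l_i=\lambda W^l_i$, and orthogonality gives $\dot W^l_i=0$.

By induction all filters of $\dot\theta$ vanish. So $\dot S=\sum_i\dot a_iPh^L_i$, which is continuous. By (G2), the formal forms of $S$ involve all pixels, so their kernels do not belong to $\mathcal H$. The zeros of $S$ on $\mathcal H$ thus lie in finitely many subspaces of codimension two, which cannot separate a ball.

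Every sign change of $S$ is therefore a limit of zeros off $\mathcal H$, and $\dot S$ vanishes there. Lemma C.4 gives $\dot a=\lambda a$, so $\dot a=0$. This contradicts $|\dot\theta|=1$ and proves the inequality.

**Gaussian networks are responsive.** We first check (R1). The neurons that feed into a given position divide the window space into at most
$$R=\big(m(2r+1)^d+1\big)^{cL(2r+1)^d}$$
open activation regions. Suppose (R1) holds below layer $l$. Then almost surely no preactivation of layer $l$ vanishes identically on a region.

Changing the signs of the filters in layer $l$ preserves their law and the regions up to that layer. Condition on these filters up to sign. Each region then has fewer than two positive channels with probability $(m+1)2^{-m}$. By equivariance, (R1) fails with probability at most $LR(m+1)2^{-m}$. This is at most $e^{-c}$ when $m\ge C_Lc\log m$.

For the neurons in (R2), apply Lemma B.3 with $\Sigma$ equal to one corner. There are $4Lm$ choices of channel, corner and sign. The union bound succeeds when $c\ge C_L\log m$.

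For the score, use the one-pixel images $\omega_j$ from the proof of Lemma B.3, with a smaller $\epsilon=\epsilon(L,s,d)$. Up to a positive factor, $S(\omega_j)$ is the inner product of a standard Gaussian vector with $v_j=\sum_u\phi^L(\omega_j,u)$.

For ideal images and $j\ne j'$, the terms with $u\ne u'$ cancel in the limiting value of $|v_j-v_{j'}|^2$. By (4), the remaining terms sum to at least $2(L+3)^{-2}$. For small enough $\epsilon$ and $\tau$, we therefore have $e^{c/C_L}$ vectors $v_j$ of norm at most $C_L$, at mutual distances at least $1/(L+3)$. Sudakov's inequality and Gaussian concentration show that the numbers $S(\omega_j)$ take both signs, except with probability $e^{-c/C_L}$. $\blacksquare$
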